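# A short proof of the Lai–Robbins theorems on adaptive design

Claude

*Autonomous unpublished manuscript*

(iterated least squares/adaptive stochastic approximation/nonlinear regression/Hardy's inequality/follow the leader)

**ABSTRACT** Let $y=M(x)+\epsilon$, with independent, identically distributed errors of mean 0 and variance $0<\sigma^2<\infty$. Suppose that $M$ grows at most linearly, has the sign of $x-\theta$, is bounded away from 0 on compact sets not containing $\theta$, and has at its root $\theta$ a slope $\beta$ lying between known positive bounds. One short argument shows that both adaptive designs of Lai and Robbins estimate $\beta$ consistently, estimate $\theta$ with asymptotic variance $\sigma^2/n\beta^2$, and have cost $\sum_1^n(x_i-\theta)^2\sim(\sigma^2/\beta^2)\log n$. Two of their hypotheses are not needed. Their normal limit for the truncated slope estimate is also proved, under their smoothness condition, when $\beta$ is strictly between the bounds. At the bounds that limit is false.

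An experimenter who chooses the level $x_i$ observes

$$y_i=M(x_i)+\epsilon_i\qquad(i=1,2,\dots),\qquad[1]$$

where $M$ is an unknown Borel function and the $\epsilon_i$ are independent and identically distributed, with mean 0 and variance $0<\sigma^2<\infty$. The levels, which might be the doses given to successive patients, are to be steered toward the root $\theta$ of $M$. The first level is any random variable independent of the errors, and the later ones are computed from the data. A bar denotes an average, as in $\bar x_n=n^{-1}\sum_1^nx_i$.

The linear case shows what to aim for. If $M(x)=\beta(x-\theta)$ and $\beta$ is known, the rule $x_{n+1}=\bar x_n-\bar y_n/\beta$, which can also be written $x_{n+1}=x_n-y_n/n\beta$, gives $x_{n+1}-\theta=-\bar\epsilon_n/\beta$. Lai and Robbins (1) announced that the asymptotic consequences of this formula survive when $\beta$ is estimated and $M$ satisfies

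$$M(\theta)=0,\qquad M'(\theta)=\beta>0,\qquad \sup_x\frac{|M(x)|}{1+|x|}<\infty,\qquad[2]$$

$$\inf_{\delta\le|x-\theta|\le1/\delta}(x-\theta)M(x)>0\quad\text{for every }0<\delta<1.\qquad[3]$$

To describe their designs, put

$$S_n=\sum_1^n(x_i-\bar x_n)^2,\qquad s_n^2=\frac1n\sum_1^n(y_i-\bar y_n)^2,\qquad \hat\beta_n=\frac1{S_n}\sum_1^n(x_i-\bar x_n)(y_i-\bar y_n),$$

with $\hat\beta_n=0$ if $S_n=0$. Fix constants $0<b\le b_1\le B<\infty$ and $c_n\ge0$. Call $n\ge2$ an *update time* if

$$S_n>c_ns_n^2B^{-2}\log n.\qquad[4]$$

At an update time let $b_n$ be the point of $[b,B]$ nearest to $\hat\beta_n$. At other times let $b_n=b_{n-1}$. Iterated least squares is the design

$$x_{n+1}=\bar x_n-\bar y_n/b_n,\qquad[5]$$

and adaptive stochastic approximation is the design

$$x_{n+1}=x_n-y_n/(nb_n).\qquad[6]$$

**THEOREM.** *Assume Eqs. 1–3, $b\le\beta\le B$, and $\limsup c_n<1$. Under either design 5 or design 6,*

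$$\sqrt n\,(x_n-\theta)\to N(0,\sigma^2/\beta^2)\quad\text{in distribution}.\qquad[7]$$

*With probability 1, $x_n\to\theta$, every large $n$ is an update time, and*

$$\limsup\Big(\frac n{2\log\log n}\Big)^{1/2}(x_n-\theta)=\frac\sigma\beta,\qquad[8]$$

$$\sum_1^n(x_i-\theta)^2\sim\frac{\sigma^2}{\beta^2}\log n,\qquad[9]$$

$$\hat\beta_n\to\beta,\qquad b_n\to\beta,\qquad s_n^2\to\sigma^2.\qquad[10]$$

*If in addition, for some $r>0$,*

$$M(x)=\beta(x-\theta)+O(|x-\theta|^{1+r})\quad\text{as }x\to\theta,\qquad[11]$$

*then*

$$(\log n)^{1/2}(\hat\beta_n-\beta)\to N(0,\beta^2)\quad\text{in distribution},\qquad[12]$$

*and the same is true of $b_n$ when $b<\beta<B$.*

This covers the three theorems of ref. 1. Its Theorem 1 is the case $b=B=\beta$. Its Theorem 2 concerns design 5 and has two further hypotheses, $\liminf c_n>0$ and $\liminf_{|x|\to\infty}|M(x)/x|>0$. Its Theorem 3 concerns design 6, with $\liminf c_n>0$ in part (i) and $c_n\equiv0$ in part (ii).

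One assertion of ref. 1 needs correction. It states Eq. 12 for $b_n$ even when $\beta$ equals $b$ or $B$, but then $b_n-\beta$ cannot change sign. The theorem gives the true limit in that case, namely the normal variable clipped at 0. The tacit assumption $\sigma>0$ is also needed for Eq. 10, since otherwise $x_1=\theta$ leaves $b_n=b_1$ forever.

Design 6 descends from Robbins and Monro (2), and design 5 from the rule studied by Anderson and Taylor (3). Ref. 1 gives no proofs. The closest earlier work is that of Lai and Robbins (4, 5), who treated design 6 by solving the recursion and using regularly varying sequences; see also Anbar (6). Refs. 4 and 5 run to 58 pages and include results, such as those without prior bounds on $\beta$, that are not attempted here. Design 5 was studied for linear $M$ in ref. 7, and related likelihood recursions in ref. 8. We know of no published proof for design 5 with nonlinear $M$.

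Several of our devices are borrowed. Lemma 1(iii) is known from ref. 4. Summing the increments of a quadratic form, as in Lemma 5, is standard in adaptive control (9, 10). Liu (11) recently used such an identity to obtain a logarithmic lower bound on information, and from it consistency, for a linear self-tuning regulator. Lemma 3 adapts the "follow the leader" estimate of online learning (12).

The difficulty is a circular one: the speed of $x_n$ depends on $b_n$, while the accuracy of $b_n$ depends on the spread of the $x_i$. We avoid solving the recursion and compare every term with one random quantity. Take $\theta=0$, and put

$$Q_n=\sum_1^nx_i^2=S_n+n\bar x_n^2,\qquad H_n=(Q_n+\log n)^{1/2}.$$

Once $x_n\to0$ is known, consistency of the slope comes from two estimates: $S_n(\hat\beta_n-\beta)=o(H_n^2)$ and $H_n^2=O(S_n)$.

By conditioning we may take $x_1$ nonrandom, and then every $x_i$ has finite variance. A sequence $f_i$ is *predictable* if $f_i$ is a function of $\epsilon_1,\dots,\epsilon_{i-1}$; the $x_i$ and $S_i$ are predictable. Pathwise statements hold with probability 1, and the constants in $O(\cdot)$ may depend on the path.

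Write $M(x_i)=g_ix_i$, with $g_i=\beta$ if $x_i=0$. By Eqs. 2 and 3, the $g_i$ are positive and bounded above. They are bounded away from 0 if $x_i$ is bounded, and they tend to $\beta$ if $x_i\to0$.

Put $w_i=1-1/i$ and $d_i=x_i-\bar x_{i-1}$. We use the updating identity

$$\sum_1^n(u_i-\bar u_n)(v_i-\bar v_n)=\sum_2^nw_i(u_i-\bar u_{i-1})(v_i-\bar v_{i-1}),\qquad[13]$$

which gives $S_n=\sum_2^nw_id_i^2$, and Hardy's inequality (13),

$$\sum_1^n\bar u_i^{\,2}\le4\sum_1^nu_i^2.\qquad[14]$$

Both hold for arbitrary real sequences. The first lemma collects standard facts about the errors.

**LEMMA 1.** *Let $f_i$ be predictable, and put $F_n=1+\sum_1^nf_i^2$.*

*(i) $\sum_1^nf_i\epsilon_i=O(F_n^{2/3})$ and $\sum_1^nf_i^2\epsilon_i^2=O(F_n^{4/3})$.*

*(ii) If the $|f_i|$ are bounded by a constant, then $\limsup|\sum_1^nf_i\epsilon_i|/(2n\log\log n)^{1/2}\le\sigma\limsup|f_i|$.*

*(iii) $\sum_1^n\bar\epsilon_i^{\,2}\sim\sigma^2\log n$.*

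*Proof:* (i) The predictable sequence $h_i=f_i/F_i^{2/3}$ has $\sum h_i^2\le\int_1^\infty u^{-4/3}du=3$. Hence $\sum h_i\epsilon_i$, an $L^2$-bounded martingale, converges. So does $\sum h_i^2\epsilon_i^2$, which has finite mean. Now sum by parts.

(ii) By Skorokhod's embedding (14) we may suppose that $\epsilon_i=W(\tau_i)-W(\tau_{i-1})$. Here $W$ is a Brownian motion and the stopping times $\tau_i$ have independent, identically distributed increments of mean $\sigma^2$. Then $\sum_1^nf_i\epsilon_i$ is a stochastic integral against $W$. A continuous local martingale starting at 0 is a Brownian motion evaluated at its quadratic variation (14). That variation is here $\sum_1^nf_i^2(\tau_i-\tau_{i-1})\le(\sigma^2\limsup f_i^2+o(1))n$. Apply the Brownian law of the iterated logarithm.

(iii) By Eq. 13,

$$D_n:=\sum_2^nw_i\bar\epsilon_{i-1}^{\,2}=\sum_1^n\epsilon_i^2/i+2\sum_2^nw_i\bar\epsilon_{i-1}\epsilon_i-n\bar\epsilon_n^{\,2}.$$

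The first term on the right is asymptotic to $\sigma^2\log n$, by the strong law and partial summation. The second is $O((1+D_n)^{2/3})$ by (i), and the third is $O(\log\log n)$. Hence $D_n\sim\sigma^2\log n$. ∎

Because $b_i$ depends on $\epsilon_i$, sums such as $\sum\epsilon_i/b_i$ are not martingales. The next lemma bounds the price of replacing $b_i$ by $b_{i-1}$. Put $b_0=b_1$ and $V_n=\sum_1^n(b_i-b_{i-1})^2$.

**LEMMA 2.** $V_n=O(H_n)$.

*Proof:* Let $\kappa_n=w_nd_n/S_n$ and $\lambda_n=w_nd_n^2/S_n\in[0,1]$, both being 0 if $S_n=0$. Eq. 13 gives

$$\hat\beta_n=(1-\lambda_n)\hat\beta_{n-1}+\kappa_n(y_n-\bar y_{n-1}).\qquad[15]$$

The $\kappa_n$ are predictable, and $\sum\kappa_n^2<\infty$ because $\kappa_n^2\le(S_n-S_{n-1})/S_n^2$ when $S_n>0$. By Lemma 1(i), $m_n=\sum_1^n\kappa_i\epsilon_i$ is bounded. The difference $e_n=\hat\beta_n-m_n$ starts at $e_1=0$ and satisfies

$$e_n=(1-\lambda_n)e_{n-1}+\kappa_nv_n,\qquad v_n=M(x_n)-\bar y_{n-1}-d_nm_{n-1}.$$

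Therefore

$$|e_n-e_{n-1}|\le\lambda_n|e_{n-1}|+|\kappa_nv_n|\le|e_{n-1}|-|e_n|+2|\kappa_nv_n|.$$

By Eq. 14 and Lemma 1(iii), $\sum_2^nv_i^2=O(H_n^2)$. Summing and using Schwarz's inequality, we get $\sum_2^n|e_i-e_{i-1}|=O(H_n)$.

If $t<t'$ are consecutive update times, then $|b_{t'}-b_t|\le|m_{t'}-m_t|+\min(B,|e_{t'}-e_t|)$, so

$$(b_{t'}-b_t)^2\le2(m_{t'}-m_t)^2+2B|e_{t'}-e_t|.$$

It remains to check that the squares $(m_{t'}-m_t)^2$ have a finite sum. Replace $\kappa_i$ by 0 once $\sum_1^i\kappa_j^2$ exceeds $\ell$. Then $m$ becomes an $L^2$-bounded martingale. Update times are stopping times, so its increments between them are orthogonal, and the sum has mean at most $\sigma^2\ell$. On almost every path the replacement changes nothing when $\ell$ is large. ∎

The two designs can now be put in one form. Design 6 says that $nx_{n+1}=(n-1)x_n+x_n-y_n/b_n$. Let $a_{ni}=1/b_n$ for design 5 and $a_{ni}=1/b_i$ for design 6. In both cases

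$$x_{n+1}=\bar x_n-\frac1n\sum_{i=1}^na_{ni}g_ix_i-\xi_n,\qquad\xi_n=\frac1n\sum_{i=1}^na_{ni}\epsilon_i.\qquad[16]$$

For design 5, $\xi_n=\bar\epsilon_n/b_n$. For design 6, Schwarz's inequality gives $n\xi_n=\sum_1^n\epsilon_i/b_{i-1}+O(\sqrt{nV_n})$. So in both cases Lemmas 1(ii) and 2 yield

$$n\xi_n^2=O(\log\log n+V_n)=O(H_n).\qquad[17]$$

In design 5 a change in $b_n$ reweights all past observations. The following deterministic lemma shows that, for the purpose of proving convergence, $b_n$ can be replaced by the constant $b$.

**LEMMA 3.** *For design 5, let $A_n^2=\max_{k\le n}k^{-1}\sum_1^ky_i^2$. Then $(b_n-b)\bar y_n=O(n^{-1/6}A_n)$.*

*Proof:* Fix a large $n$ and write $A=A_n$, which we may assume positive. Consider the reduction in the sum of squares achieved by a line of slope $t$,

$$G_k(t)=\sum_1^ky_i^2-\sum_1^k\{y_i-\bar y_k-t(x_i-\bar x_k)\}^2=k\bar y_k^2+t(2\hat\beta_k-t)S_k.$$

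Design 5 says that $\bar y_{k-1}=-b_{k-1}d_k$. Thus $d_k^2\le A^2/b^2$ for $k\le n$, and by Eq. 13,

$$\begin{aligned}G_k(t)-G_{k-1}(t)&=y_k^2-w_k\{y_k-(t-b_{k-1})d_k\}^2\\&\le y_k^2/k+2w_k|t-b_{k-1}|\,|d_ky_k|.\end{aligned}\qquad[18]$$

Also $G_1(t)=y_1^2$, and $\sum_1^ny_k^2/k\le A^2(1+\log n)$ by partial summation.

Let $j$ be the first $k\le n$ with $S_k>n^{1/3}A^2$, and let $j=n$ if there is none. Then $S_j\le(n^{1/3}+b^{-2})A^2$. Summing Eq. 18 and using Schwarz's inequality,

$$G_j(t)\le A^2(1+\log n)+2B(S_jnA^2)^{1/2}=O(n^{2/3}A^2)\qquad(0\le t\le B).\qquad[19]$$

If $j=n$, take $t=0$ to get $n\bar y_n^2=O(n^{2/3}A^2)$, which suffices.

Otherwise every $k$ in $[j,n]$ is an update time, because $s_k^2\le A^2$ and $n$ is large. For such $k$, $b_k$ maximizes the quadratic $G_k$ on $[b,B]$, so $G_k(t)\le G_k(b_k)-S_k(t-b_k)^2$ on that interval. Use this for $G_{k-1}$ in Eq. 18, with $t=b_k$, and complete the square. For $j<k\le n$ we obtain

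$$G_k(b_k)-G_{k-1}(b_{k-1})\le\frac{y_k^2}k+\frac{d_k^2y_k^2}{S_{k-1}}\le\frac{y_k^2}k+\frac{y_k^2}{b^2n^{1/3}}.$$

With Eq. 19 this gives $G_n(b_n)\le O(n^{2/3}A^2)$. If $b_n=b$ there is nothing to prove. If $b_n>b$, then $\hat\beta_n\ge b_n$, and hence $n\bar y_n^2\le G_n(b_n)$. ∎

**LEMMA 4.** *For both designs, $x_n\to0$.*

*Proof:* Put $X_n=1+\max_{i\le n}|x_i|$ and $u_{n+1}=n^{-1}\sum_1^n(1-p_i)x_i$, where $p_i=g_i/b$ for design 5 and $p_i=g_i/b_i$ for design 6. Both $A_n$ and $H_n/\sqrt n$ are $O(X_n)$. For design 5,

$$x_{n+1}-u_{n+1}=-\bar\epsilon_n/b+(b_n-b)\bar y_n/(bb_n),$$

and for design 6, $x_{n+1}-u_{n+1}=-\xi_n$. By Lemma 3 and Eq. 17, in both cases

$$x_{n+1}-u_{n+1}=O(n^{-1/6}X_n).$$

In particular $|x_{n+1}|\le|u_{n+1}|+X_n/2$ for large $n$. Hence $X_n=O(U_n)$, where $U_n=1+\max_{2\le i\le n}|u_i|$. From the definition of $u_n$,

$$u_{n+1}=\Big(1-\frac{p_n}n\Big)u_n+\frac{(1-p_n)(x_n-u_n)}n=\Big(1-\frac{p_n}n\Big)u_n+O(n^{-7/6}U_n).\qquad[20]$$

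The $p_n$ are positive and bounded, so $U_{n+1}\le(1+O(n^{-7/6}))U_n$. Thus $U_n$ and $X_n$ are bounded. It follows that $\inf p_n>0$. Eq. 20 then gives $u_n\to0$, and so $x_n\to0$. ∎

We now know that $g_n\to\beta$, $\bar y_n\to0$, and $n^{-1}\sum_1^ny_i^2\to\sigma^2$. Hence $s_n^2\to\sigma^2$ and $\sum_1^ny_i^2/i\sim\sigma^2\log n$. The next identity will give a lower bound on the cost, rule out a last update time, and finally give the exact cost of design 6.

**LEMMA 5.** *For either design, on the event that Eq. 6 holds for all large $n$,*

$$nx_{n+1}^2+\sum_1^n\Big(\frac{2\beta}{b_i}-1\Big)x_i^2=\sum_1^n\frac{y_i^2}{ib_i^2}+o(H_n^2).\qquad[21]$$

*Proof:* Squaring Eq. 6 gives

$$ix_{i+1}^2-(i-1)x_i^2=(1-2g_i/b_i)x_i^2-2x_i\epsilon_i/b_i+y_i^2/(ib_i^2).$$

Sum over $i$. Replacing $g_i$ by $\beta$ changes the sum by $o(H_n^2)$. By Lemmas 1(i) and 2,

$$\sum_1^n\frac{x_i\epsilon_i}{b_i}=\sum_1^n\frac{x_i\epsilon_i}{b_{i-1}}+O\Big(\Big\{V_n\sum_1^nx_i^2\epsilon_i^2\Big\}^{1/2}\Big)=O(H_n^{4/3}+H_n^{11/6})=o(H_n^2).\quad∎$$

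**LEMMA 6.** *For both designs, $H_n^2=O(S_n)$, $\hat\beta_n\to\beta$, and $b_n\to\beta$.*

*Proof:* We first bound $Q_n$ above. Since $\sum_2^nd_i^2\le2S_n$, some $j$ in $[n/2,n)$ has $d_{j+1}^2=O(S_n/n)$. By Eq. 16,

$$\bar x_n\cdot\frac1j\sum_{i=1}^ja_{ji}g_i=-d_{j+1}-\xi_j-\frac1j\sum_{i=1}^ja_{ji}g_i(x_i-\bar x_n).$$

The numbers $a_{ji}g_i$ are bounded away from 0 and $\infty$. So Schwarz's inequality and Eq. 17 give $n\bar x_n^2=O(S_n+H_n)$, whence $Q_n=O(S_n+H_n)$.

We next bound $Q_n$ below. For design 5, Eqs. 16 and 14 give $\sum_1^{n-1}\xi_i^2=O(Q_n)$. Since $|\bar\epsilon_i|\le B|\xi_i|$, Lemma 1(iii) shows that $\log n=O(Q_n)$. For design 6, Eqs. 16 and 17 give $nx_{n+1}^2=O(Q_n+H_n)$, and Eq. 21 then shows that $\log n=O(Q_n)+o(H_n^2)$. In both cases $H_n^2=O(S_n)+o(H_n^2)$, that is, $H_n^2=O(S_n)$.

With $\rho_i=(g_i-\beta)x_i$ we have

$$S_n(\hat\beta_n-\beta)=\sum_1^nx_i\epsilon_i-n\bar x_n\bar\epsilon_n+\sum_1^n(x_i-\bar x_n)\rho_i.\qquad[22]$$

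The first term on the right is $O(H_n^{4/3})$ by Lemma 1(i). The second is $O(H_n\sqrt{\log\log n})$. The third is $o(H_n^2)$ by Schwarz's inequality. Hence $\hat\beta_n\to\beta$, and $b_n\to\beta$ provided that there are infinitely many update times.

Suppose there are only finitely many. Then $b_n$ is eventually a constant $t$, so Eq. 6 eventually holds for either design. Since Eq. 4 eventually fails, $H_n^2=O(S_n)=O(\log n)$. By Eq. 14, $\sum_1^n(x_{i+1}^2+\bar x_i^2)=O(\log n)$, so $n(x_{n+1}^2+\bar x_n^2)$ is bounded along some subsequence. Along it $Q_n=S_n+O(1)$, and Eq. 21 becomes

$$(2\beta t-t^2)S_n=(\sigma^2+o(1))\log n.$$

But $2\beta t-t^2\le\beta^2\le B^2$, $s_n^2\to\sigma^2$, and $\limsup c_n<1$. Thus Eq. 4 holds far out along the subsequence, a contradiction. ∎

*Proof of the Theorem:* Eq. 10 has been proved. Put $L_n=\sum_1^n|x_i|$, which tends to infinity because $Q_n$ does. Since $a_{ni}g_i\to1$ as $i,n\to\infty$, Eq. 16 gives

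$$x_{n+1}=-\xi_n+o(L_n/n).\qquad[23]$$

For large $n$, therefore, $L_{n+1}\le(1+1/n)^{1/4}L_n+|\xi_n|$. Dividing by $(n+1)^{1/4}$ and summing,

$$L_n/n=O\Big(n^{-3/4}\Big\{1+\sum_1^ni^{-1/4}|\xi_i|\Big\}\Big).\qquad[24]$$

*The cost.* For design 5, Eqs. 23 and 14 give $\sum_1^{n-1}(x_{i+1}+\xi_i)^2=o(Q_n)$. Hence $Q_n\sim\sum_1^{n-1}\bar\epsilon_i^{\,2}/b_i^2$, and Eq. 9 follows from Lemma 1(iii). For design 6, Eq. 21 now reads

$$nx_{n+1}^2+Q_n=(\sigma^2/\beta^2)\log n+o(Q_n+\log n).\qquad[25]$$

So $Q_n=O(\log n)$ for both designs. By Eqs. 17, 24, and 23, the quantities $\xi_n$, $L_n/n$, and $x_{n+1}$ are all $O(n^{-1/2}(\log n)^{1/4})$. Eq. 25 then gives Eq. 9 for design 6. For both designs $n\bar x_n^2=o(\log n)$, so

$$S_n\sim(\sigma^2/\beta^2)\log n.\qquad[26]$$

Consequently every large $n$ is an update time.

*The limit laws for $x_n$.* For large $n$, Eq. 15 now gives

$$|b_n-b_{n-1}|\le|\hat\beta_n-\hat\beta_{n-1}|=|\kappa_n(y_n-\bar y_{n-1}-\hat\beta_{n-1}d_n)|\le|\kappa_n|(|\epsilon_n|+1).$$

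Thus $V_n$ is bounded, by Lemma 1(i). Discarding a fixed initial block and applying Schwarz's inequality to the rest, we get $\sum_1^n\epsilon_i(1/b_i-1/b_{i-1})=o(\sqrt n)$. Therefore

$$\xi_n=(1+o(1))\,\bar\epsilon_n/\beta+N_n/n+o(n^{-1/2}),\qquad[27]$$

where $N_n=0$ for design 5 and $N_n=\sum_1^n(1/b_{i-1}-1/\beta)\epsilon_i$ for design 6. By Lemma 1(ii), $N_n=o(\sqrt{n\log\log n})$. By dominated convergence, $EN_n^2=o(n)$.

Eq. 27 shows that $\xi_i=O(Z_i)$, where $Z_i=|\bar\epsilon_i|+|N_i|/i+i^{-1/2}$. We have $EZ_i=O(i^{-1/2})$ and $Z_i=O(\sqrt{\log\log i/i})$. By Eq. 24, $L_n/n$ is then $O_p(n^{-1/2})$, and is almost surely $O(\sqrt{\log\log n/n})$. Eqs. 23 and 27 give

$$x_{n+1}=-\bar\epsilon_n/\beta+R_n,\qquad R_n=o_p(n^{-1/2}),\qquad R_n=o(\sqrt{\log\log n/n})\ \text{almost surely}.$$

Eqs. 7 and 8 follow from the central limit theorem and the Hartman–Wintner law of the iterated logarithm for $-\bar\epsilon_n$.

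*The limit law for the slope.* Both $x_n$ and $\bar x_n$ are $O(\sqrt{\log\log n/n})$. Under Eq. 11, the series $\sum|x_i\rho_i|$ and $\sum\rho_i^2$ therefore converge, and $\bar x_n\sum_1^n\rho_i=O(\sqrt n\,|\bar x_n|)$. Eq. 22 reduces to

$$S_n(\hat\beta_n-\beta)=\sum_1^nx_i\epsilon_i+O(\log\log n).$$

The row sums of a square-integrable martingale difference array tend in distribution to $N(0,v)$ if the summed conditional variances tend in probability to the constant $v$ and the conditional Lindeberg sums tend in probability to 0 (ref. 15, Corollary 3.1). For the array $x_i\epsilon_i/\sqrt{\log n}$, $i\le n$, Eq. 9 gives $v=\sigma^4/\beta^2$. The Lindeberg sum at level $\delta>0$ is at most

$$\frac{Q_n}{\log n}\,\psi\Big(\frac{\delta\sqrt{\log n}}{\sup_i|x_i|}\Big)\to0,\qquad\text{where }\psi(u)=E[\epsilon_1^2;\,|\epsilon_1|>u].$$

With Eq. 26 this proves Eq. 12. Finally, if $b<\beta<B$, then $b_n=\hat\beta_n$ for all large $n$. ∎

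1. Lai, T. L. & Robbins, H. (1978) *Proc. Natl. Acad. Sci. USA* **75**, 586–587.
2. Robbins, H. & Monro, S. (1951) *Ann. Math. Statist.* **22**, 400–407.
3. Anderson, T. W. & Taylor, J. B. (1976) *Econometrica* **44**, 1289–1302.
4. Lai, T. L. & Robbins, H. (1979) *Ann. Statist.* **7**, 1196–1221.
5. Lai, T. L. & Robbins, H. (1981) *Z. Wahrsch. Verw. Gebiete* **56**, 329–360.
6. Anbar, D. (1978) *J. Statist. Plann. Inference* **2**, 153–163.
7. Lai, T. L. & Robbins, H. (1982) *Adv. Appl. Math.* **3**, 50–73.
8. Ying, Z. & Wu, C. F. J. (1997) *Statist. Sinica* **7**, 75–91.
9. Lai, T. L. & Wei, C. Z. (1982) *Ann. Statist.* **10**, 154–166.
10. Guo, L. (1995) *Automatica* **31**, 435–450.
11. Liu, Z. (2026) arXiv:2609.11831.
12. Cesa-Bianchi, N. & Lugosi, G. (2006) *Prediction, Learning, and Games* (Cambridge Univ. Press, Cambridge), Chap. 3.
13. Hardy, G. H., Littlewood, J. E. & Pólya, G. (1952) *Inequalities* (Cambridge Univ. Press, Cambridge), 2nd Ed., Theorem 326.
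14. Kallenberg, O. (2002) *Foundations of Modern Probability* (Springer, New York), 2nd Ed., Chaps. 14 and 18.
15. Hall, P. & Heyde, C. C. (1980) *Martingale Limit Theory and Its Application* (Academic, New York).
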